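\documentclass[11pt]{article}
\usepackage{algpseudocode}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}{Algorithm}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\nr}[1]{\left\|#1\right\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigo}{{\mathcal O}}
\newcommand{\tol}{\mathtt{tol}}
\newcommand{\gopt}{g_{\mathrm{opt}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Dynamic momentum without symmetry: instability of the residual-ratio rule,
and a rule that recovers the best static rate}
\author{Claude}
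\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dynamic momentum method of Austin, Pollock and Zhu tunes an accelerated power
iteration from the ratio of two consecutive residuals. It is stated for real
diagonalizable matrices and analyzed for symmetric ones. We show that a real spectrum is
no substitute for symmetry. Arbitrarily near $\diag(1,r,r)$, for any $0<r<1$, there is an
open set of matrices with positive simple eigenvalues and nearly orthogonal eigenvectors
on which, from an open set of initial vectors, the asymptotic convergence factor is
arbitrarily close to one. We find its distance from one to leading order: it is
proportional to the cube root of the perturbation. We then give a different rule that reads
the same residual norms. For every real diagonalizable matrix with real spectrum and a
dominant eigenvalue, and every initial vector with a dominant component, it needs no more
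iterations than the optimal static method, to leading order as the tolerance tends to zero.
The bound is independent of the dimension, and also covers higher-order momentum methods
when the subdominant spectrum lies in their stability regions. With an outer search, the
method matches in the same sense the best fixed nonnegative momentum parameter for complex
spectra. All results are for exact arithmetic.
\end{abstract}

%% --------------------------------------------------------------------
\section{Introduction}\label{sec:intro}

The power iteration is the cheapest way to approach a dominant eigenvector: a step takes
one matrix-vector product and almost no storage. The Arnoldi method takes fewer steps, but
stores and orthogonalizes a basis. Polynomial acceleration keeps the low cost of the power
iteration, and asks in return for information about the spectrum. Procedures that gather
this information during the run were developed for Chebyshev acceleration by Hageman and
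Young \cite{HY}, and for nonsymmetric problems by Manteuffel \cite{Man} and Saad \cite{Saad}.

A particularly simple acceleration adds the heavy ball term of \cite{Polyak},
\begin{align}\label{eqn:mom}
u_{k+1}=Ax_k-\beta_kh_k^{-1}x_{k-1},\quad h_{k+1}=\nr{u_{k+1}},\quad
x_{k+1}=h_{k+1}^{-1}u_{k+1}.
\end{align}
With $\beta_k=\lambda_2^2/4$ and a real spectrum, the convergence factor improves from
$r=|\lambda_2/\lambda_1|$ to
\begin{align}\label{eqn:rho}
\rho(r)=\frac{r}{1+\sqrt{1-r^2}},
\end{align}
see \cite{DeSa,APZ}. In \cite{Rabbani} the unknown $\lambda_2$ is estimated by deflation.
Austin, Pollock and Zhu \cite{APZ} avoid all extra products with $A$. They treat the latest
residual ratio as a value of $\rho(r)$, and solve \eqref{eqn:rho} for $r$. Their method is
proposed for real diagonalizable matrices and performs well on a nonsymmetric benchmark,
while their convergence theorem assumes symmetry.

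The idea has since been carried further. It is compared with restarted Lanczos in
\cite{BMP}, and averaged residual ratios are used to tune gradient methods in \cite{HPXZ}.
Cowal, Marshall and Pollock \cite{CMP1,CMP2} apply it to higher-order recurrences designed
for nonsymmetric matrices. They prove convergence for fixed parameters, and describe their
justification of the dynamic versions as heuristic. This leaves two questions. The static
rate \eqref{eqn:rho} depends on the eigenvalues alone; does the dynamic rule also attain it
whenever the spectrum is real? If not, are residual norms enough to tune momentum for a
nonsymmetric matrix?

We answer the first question in the negative and the second in the affirmative.
Theorem \ref{thm:slow} treats nonsymmetric perturbations of $\diag(1,r,r)$ of small size
$\eps$, with real spectrum and a degree of asymmetry $a\in(0,1)$. For an open set of initial
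vectors near the dominant eigenvector, the residuals $d_k$ of the method of \cite{APZ}
eventually satisfy
\[
\frac{d_{k+1}}{d_k}=1-\left(\frac{\eps\sqrt{1-r^2}}{a}\right)^{1/3}+\bigo(\eps^{2/3}).
\]
The plain power iteration has factor $r+\bigo(\eps)$ on the same matrices, so the method
can be asymptotically slower than no acceleration by an arbitrarily large factor. Farther
from symmetry it need not converge at all (proposition \ref{prop:cycle}).

Our replacement raises the parameter only when the residuals prove that it is too small.
It has a safety margin $\tau$, which must exceed the logarithm of a product involving the
eigenvector condition number, the inverse gap, the initial error and the iteration count.
Under this condition, theorem \ref{thm:guard} shows that the error is reduced by the factor
$\exp(-kg_*+32\sqrt{\tau kg_*})$, where $e^{-g_*}$ is the factor of the static method
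that knows the spectral bound. The result holds for real spectra, and for all the
recurrences of \cite{CMP1,CMP2} when the subdominant eigenvalues lie in the corresponding
region. If $\tau$ is tied to the stopping tolerance, the condition holds for all small
tolerances and no spectral information is needed. Theorem \ref{thm:all} removes the
assumption on the shape of the spectrum for iteration \eqref{eqn:mom}.

The paper is organized as follows. Subsections \ref{subsec:prelim}--\ref{subsec:alg} fix
notation and recall the method of \cite{APZ}. Section \ref{sec:static} collects what we
need about static momentum. Section \ref{sec:slow} proves the negative results, and section
\ref{sec:guard} presents and analyzes the new rule. Section \ref{sec:all} extends it to
general spectra and to the inverse iteration.

\subsection{Preliminaries}\label{subsec:prelim}

We write $\nr{\cdot}$ for the Euclidean norm, and work in exact arithmetic under the
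following hypothesis.
\begin{assumption}\label{assume}
The matrix $A\in\R^{n\times n}$ is diagonalizable over $\C$, with eigenpairs
$(\lambda_j,\phi_j)$ and $|\lambda_1|>|\lambda_2|\ge\dots\ge|\lambda_n|$. The unit vector
$x_0\in\R^n$ has a nonzero coefficient along $\phi_1$.
\end{assumption}
Scale $V=(\phi_1,\dots,\phi_n)$ so that $\nr{V^{-1}}=1$, and let $\kappa=\nr V$ be its
condition number. For $y=\sum_ja_j\phi_j$ put
\[
\nr y_V=\Big(\sum_{j\ge1}|a_j|^2\Big)^{1/2},\qquad
N(y)=\Big(\sum_{j\ge2}|a_j|^2\Big)^{1/2},\qquad T(y)=\frac{N(y)}{|a_1|}.
\]
Then $\nr y_V\le\nr y\le\kappa\nr y_V$ and $\sin\angle(y,\phi_1)\le\kappa T(y)$. For real
$y\neq0$, the Rayleigh quotient and the unnormalized and normalized residuals are
\[
\nu(y)=\frac{(Ay,y)}{(y,y)},\qquad
R(y)=\nr{Ay-\nu(y)y}=\min_{\nu\in\R}\nr{Ay-\nu y},\qquad d(y)=\frac{R(y)}{\nr y}.
\]
We abbreviate $\nu_k=\nu(x_k)$ and $d_k=d(x_k)$. The unnormalized iterates
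$y_k=h_1\cdots h_kx_k$ of \eqref{eqn:mom} satisfy
\begin{align}\label{eqn:y}
y_{k+1}=Ay_k-\beta_ky_{k-1}.
\end{align}

\subsection{Reference algorithm}\label{subsec:alg}

We state the method of \cite{APZ} without its stopping test.
\begin{algorithm}{Dynamic momentum}\label{alg:apz}
\begin{algorithmic}
\State Take two steps of \eqref{eqn:mom} with $\beta_0=\beta_1=0$, and set $r_2=\min\{d_2/d_1,1\}$
\For{$k\ge2$}
\State Take a step of \eqref{eqn:mom} with $\beta_k=\nu_k^2r_k^2/4$
\State Set $\rho_k=\min\{d_{k+1}/d_k,1\}$ and $r_{k+1}=2\rho_k/(1+\rho_k^2)$
\EndFor
\end{algorithmic}
\end{algorithm}

%% --------------------------------------------------------------------
\section{Background: static momentum methods}\label{sec:static}

For a fixed $\beta\in[0,\lambda_1^2/4)$, let $\mu(\lambda)$ be a root of larger modulus of
$\mu^2-\lambda\mu+\beta$. The convergence factor of \eqref{eqn:mom} is
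\begin{align}\label{eqn:static}
\varrho(\beta)=\max_{j\ge2}|\mu(\lambda_j)/\mu(\lambda_1)|,
\end{align}
see \cite[section 2]{APZ}. For a real spectrum its minimum is \eqref{eqn:rho}.

\subsection{Recurrences of higher order}

We use the notation of \cite{CMP2}; for the general theory of stationary multistep methods
see \cite{NV}. Call a probability vector $p=(p_0,\dots,p_J)$ \emph{admissible} if $p_1=0$
and $\sum_j(1-j)p_j\ge0$. This forces $p_0\ge1/2$. For a parameter $\ell>0$ the recurrence is
\begin{align}\label{eqn:high}
y_{k+1}=Ay_k-\sum_{j=2}^Jp_jp_0^{j-1}\ell^j\,y_{k+1-j}.
\end{align}
Let $\psi(s)=\sum_jp_js^{1-j}$. The \emph{stability region} $\Gamma$ consists of the curve
$\{\psi(s):|s|=1\}$ and the bounded components of its complement. It lies in the closed unit
disk. The function $g\mapsto\psi(e^g)$ increases from $1$ to $\infty$ on $[0,\infty)$, and
we denote its inverse by $g(t)$, $t\ge1$.

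For $0\le\chi\le1$, the vector $p^\chi=(\frac{1+\chi}2,0,\frac{1-\chi}2)$ gives
\eqref{eqn:y} with $\beta=(1-\chi^2)\ell^2/4$. Here $\Gamma$ is the ellipse with semiaxes
$1$ and $\chi$, and $\psi(e^g)=\cosh g+\chi\sinh g$. For $\chi=0$ we have $\Gamma=[-1,1]$
and $e^{-g(1/r)}=\rho(r)$. The vector $(2/3,0,0,1/3)$ gives the deltoid method of
\cite{CMP1}, and the methods of \cite{CMP2} are those with $\sum_j(1-j)p_j=0$.

If the terms with negative index are dropped from \eqref{eqn:high}, then
$y_m=(p_0\ell)^mU_m(A/\ell)y_0$, where
\begin{align}\label{eqn:gen}
\sum_{m\ge0}U_m(z)x^m=\frac{p_0}{P(x)-zx},\qquad P(x)=\sum_jp_jx^j .
\end{align}

\subsection{The effect of an underestimated parameter}

Suppose the subdominant eigenvalues lie in $\lambda_*\Gamma$. The next lemma shows that for
$\ell\le\lambda_*$, none of them is amplified more than the real point $\lambda_*$.

\begin{lemma}\label{lem:dom}
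Let $p$ be admissible, $m\ge0$, $1\le t\le t'$ and $z\in\Gamma$. Then
\[
e^{mg(t)}\le U_m(t)\le(m+1)e^{mg(t)},\qquad
|U_m(tz)|\le U_m(t)\le(t/t')^mU_m(t').
\]
\end{lemma}
The second pair of inequalities carries no constant, which will allow us to restart freely.
The factorization in the proof is the Wiener--Hopf factorization of the random walk with
steps $1-j$; compare \cite[chapter XII]{Feller}.

\begin{proof}
Multiplying out shows that
\[
\frac{p_0}{P(x)-\psi(s)x}=\frac1{(1-sx)(1-F)},\qquad
F=\frac1{p_0}\sum_{j\ge2}p_j\sum_{i=1}^{j-1}s^{i-j}x^i .
\]
For $s\ge1$, the coefficients of $F$ as a polynomial in $x$ are nonnegative, and their sum
is at most $p_0^{-1}\sum_{j\ge2}(j-1)p_j\le1$. By induction the coefficients of $1/(1-F)$
lie in $[0,1]$, and the constant one is $1$. Hence $s^m\le U_m(\psi(s))\le(m+1)s^m$.

The factorization also shows that the coefficient of each $x^m$ in $1/(P(x)-\psi(s)x)$ is a
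Laurent polynomial in $s$ with nonnegative coefficients. The same is then true of
\[
\frac1{P(x)-t\psi(s)x}=\sum_{i\ge0}\frac{((t-1)\psi(s)x)^i}{(P(x)-\psi(s)x)^{i+1}} .
\]
Thus $|U_m(t\psi(s))|\le U_m(t)$ for $|s|=1$, and the maximum principle extends this to $\Gamma$.

Finally, $t^{-m}U_m(t)$ has generating function $p_0/(P(x/t)-x)$. Replacing $t$ by $t'$
subtracts from the denominator a polynomial with nonnegative coefficients and no constant
term. By the same geometric expansion, no coefficient of the quotient decreases.
\end{proof}

\begin{lemma}\label{lem:pyth}
For admissible $p$ and $t,t'\ge1$, we have $g(t)^2+g(t')^2\le g(tt')^2$.
\end{lemma}

\begin{proof}
Let $\Lambda(g)=\log\psi(e^g)$. For $g\ge0$, let $Y$ take the value $1-j$ with probability
proportional to $p_je^{(1-j)g}$. Its mean is $\Lambda'(g)\in[0,1]$, and
$\Lambda'''(g)=\mathbb EZ^3$ with $Z=Y-\Lambda'(g)$. Put $c=1-\Lambda'(g)$. Since $p_1=0$,
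either $Z=c$ or $Z\le-c$. So $Z^3\le c^2Z$, and $\Lambda'''\le0$.

Hence $\Lambda'$ is concave with $\Lambda'(0)\ge0$, and $\Lambda'(xg)\ge x\Lambda'(g)$ for
$0\le x\le1$. Integration gives $\Lambda(xg)\ge x^2\Lambda(g)$. Apply this to both terms on
the right of $\Lambda(g(tt'))=\Lambda(g(t))+\Lambda(g(t'))$.
\end{proof}

%% --------------------------------------------------------------------
\section{The residual-ratio rule without symmetry}\label{sec:slow}

We study algorithm \ref{alg:apz} on the matrices
\begin{align}\label{eqn:family}
A=\begin{pmatrix}1&v^T\\0&B\end{pmatrix},\qquad
B=\begin{pmatrix}r+\eps&-a\eps\\a\eps&r-\eps\end{pmatrix},\qquad 0<r,a<1,\quad\nr v\le1,
\end{align}
with $\eps>0$ small. The eigenvalues are $1$ and $r\pm\eps\sqrt{1-a^2}$. For $v=0$, the
matrix of unit eigenvectors has condition number $\sqrt{(1+a)/(1-a)}$. Put
\[
\theta=\sqrt{1-r^2},\qquad e^{i\omega}=r+i\theta,\qquad0<\omega<\pi/2 .
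\]
Unless stated otherwise, positive constants $c,C$ and those in $\bigo(\cdot)$ depend only on
$r$, locally uniformly.

Identify $\R^2$ with $\C$, so that $Bz=(r+ia\eps)z+\eps\bar z$. Write
$y_k=(y_k^{(1)},\hat y_k)\in\R\times\C$ and define
\[
\alpha_k=y_k^{(1)}+v^T(I-B)^{-1}\hat y_k,\qquad z_k=(I-B)\hat y_k,\qquad E_k=|z_k/\alpha_k| .
\]
The sequences $\alpha_k$ and $z_k$ satisfy \eqref{eqn:y} with $A$ replaced by $1$ and by
$B$. In terms of $t_k=\alpha_k/\alpha_{k-1}$, $\zeta_k=z_k/z_{k-1}$ and
$\varphi_k=\arg z_k$, this reads
\begin{align}\label{eqn:true}
t_{k+1}=1-\frac{\beta_k}{t_k},\qquad\zeta_{k+1}=r+f_k-\frac{\beta_k}{\zeta_k},\qquad
\varphi_{k+1}=\varphi_k+\arg\zeta_{k+1},
\end{align}
where $f_k=\eps(ia+e^{-2i\varphi_k})$.

If $E_k$ is small, then $x_k$ is within $\bigo(E_k)$ of the first coordinate axis. Since
$(A-I)y_k=(v^T\hat y_k,-z_k)$, we get $\nu_k=1+\bigo(E_k)$ and $d_k=E_k(1+\bigo(E_k))$.
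Therefore, for $k\ge3$ and small $E_k,E_{k-1}$,
\begin{align}\label{eqn:beta}
\beta_k=b(|\zeta_k/t_k|)+\bigo(E_k+E_{k-1}),\qquad
b(\rho)=\begin{cases}\rho^2/(1+\rho^2)^2,&\rho\le1,\\1/4,&\rho\ge1.\end{cases}
\end{align}

\subsection{The unperturbed feedback map}

Dropping $f_k$ and the error term in \eqref{eqn:beta} leaves the \emph{model map}
\[
\tilde t=1-\beta/t,\qquad\tilde\zeta=r-\beta/\zeta,\qquad\beta=b(|\zeta|/t),
\]
which we consider for $t>1/2$ and $\zeta\ne0$. A tilde marks the value of any quantity after
one step of this map. We use the variables
\[
s=2t-1,\quad w=2\zeta-r,\quad q=\frac{|w|^2+s^2-\theta^2}2,\quad
\delta=\frac{q+r\re w}{1+s},\quad\sigma=\frac{s-\delta}{1+\delta}.
\]
With $\rho=|\zeta|/t$, expanding the definitions gives
\begin{align}\label{eqn:sigma}
1+\delta=t(1+\rho^2),\qquad\sigma=\frac{1-\rho^2}{1+\rho^2}.
\end{align}

\begin{lemma}\label{lem:model}
(i) If $\rho\le1$, equivalently $\delta\le s$, then $Q:=|\zeta|^2/\beta=(1+\delta)^2$ and
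\begin{align}\label{eqn:exact}
Q\tilde s=s+\delta^2,\qquad Q(\tilde w-r)=-(r+\bar w),\qquad
Q(\tilde q+\theta^2)=q+\theta^2-\sigma\delta^2 .
\end{align}
(ii) The orbit of $(t,\zeta)=(1-r^2/4,\,3r/4)$ stays in the set $s>0$, $\zeta>0$, and
converges to $(s,w)=(\theta,0)$.
\end{lemma}
The point in (ii) is the state at $k=3$ in the limit $\eps=E_0=0$, and its limit has
$\beta=r^2/4$. So the unperturbed rule does find the optimal parameter. However,
\eqref{eqn:exact} shows that every point of the semicircle $\re w=0$, $q=0$, $s>0$ is fixed.
At such a point the residual rotates at constant speed and shrinks at exactly the rate that
reproduces the current $\beta$. The parameter takes every value in $[r^2/4,1/4)$ along this
curve, and the perturbation will push the iteration along it.

\begin{proof}
For any $\rho$, put $Q=|\zeta|^2/\beta$. Then $\tilde w=r-(r+\bar w)/Q$ and
$|r+w|^2=4\beta Q$, so
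\begin{align}\label{eqn:energy}
Q(|\tilde w|^2+\theta^2)=|w|^2+\theta^2+(Q-1)(1-4\beta).
\end{align}
This is a form of a standard identity for three-term recurrences; compare \cite{DN}.

If $\rho\le1$, then \eqref{eqn:sigma} gives $Q=(1+\delta)^2$, $1-4\beta=\sigma^2$ and
$Q\tilde s=Q-2t\rho^2=s+\delta^2$. From $s=\sigma+\delta+\sigma\delta$ we obtain
$Q\tilde s^2=(\sigma+\delta)^2$ and
\[
(Q-1)\sigma^2+(\sigma+\delta)^2-s^2=-2\sigma\delta^2 .
\]
Adding $Q\tilde s^2$ to \eqref{eqn:energy} completes the proof of (i).

For (ii), consider
\[
\Phi=\frac{q+\theta^2}s=\frac{|w|^2+s^2+\theta^2}{2s}\ge\theta .
\]
If $\rho\le1$, then $\tilde\Phi\le\Phi s/(s+\delta^2)$ by (i). If $\rho>1$, then
$\beta=1/4$, $Q\ge(1+s)^2$ and $\tilde s=s/(1+s)$, so $\tilde\Phi\le\Phi/(1+s)$ by
\eqref{eqn:energy}. The set $\Phi<1$ is the ball $|w|^2+(1-s)^2<r^2$, and it contains the
initial point $w=r/2$, $s=1-r^2/2$. The orbit therefore stays in a compact subset of this
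ball, where $s>1-r$ and $\re\zeta>0$.

As $\Phi\ge\theta$, only finitely many steps have $\rho>1$, and $\delta\to0$. Then
\eqref{eqn:exact} gives $\re\tilde w+\re w\to0$ and $\tilde q-q\to0$. Using $\delta\to0$ and
$\tilde\delta\to0$, we find $q\pm r\re w\to0$. Since $w$ is real on this orbit, $w\to0$ and
$s\to\theta$.
\end{proof}

\subsection{Drift along the fixed points}

We measure the deviation from the semicircle by $\xi\in\C$ and the position along it by
$\eta\in\R$:
\[
\xi=\frac{\re w+iq/\theta}s,\qquad\sinh\eta=\frac{\im w}s,\qquad
S=\frac\theta{\cosh\eta},\qquad\Omega(\eta)=\arctan\frac{\theta\tanh\eta}r .
\]
On the semicircle, $s=S$ and $\arg\zeta=\Omega$. Define the real-linear maps
\[
\Pi\xi=\re(e^{-i\omega}\xi),\qquad
L_S\xi=-\bar\xi+\frac{2e^{-i\omega}}{1+S}\,\Pi\xi=\frac{e^{-2i\omega}\xi-S\bar\xi}{1+S}.
\]
A direct calculation gives
\[
|L_S\xi|^2=|\xi|^2-\frac{4S}{(1+S)^2}(\Pi\xi)^2,\qquad
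\Pi L_S\xi=-\re(e^{i\omega}\xi)+\frac{2\cos2\omega}{1+S}\,\Pi\xi .
\]
The forms $\re(e^{\pm i\omega}\xi)$ are linearly independent, so
$(\Pi\xi)^2+(\Pi L_S\xi)^2\ge c|\xi|^2$. Hence
\begin{align}\label{eqn:contract}
\nr{L_S}\le1,\qquad\nr{L_{S'}L_S}\le1-c\min\{S,S'\},\qquad0<S,S'\le1 .
\end{align}

The next lemma describes one step of the actual algorithm. Its estimates are uniform as
$S\to0$, that is, as the convergence factor tends to one.

\begin{lemma}\label{lem:step}
There is $c_0>0$ with the following property. Let $k\ge3$, write $s,\xi,\eta,S,\varphi,f$
for the values at index $k$, and put $E=E_{k-1}$. If $s>0$, $|\xi|\le c_0$ and
$\eps+E\le c_0S$, then $s_{k+1}>0$ and
\begin{align}
(E_k/E_{k-1})^2&=(1-\sigma)/(1+\sigma),\qquad\sigma=S(1+\bigo(|\xi|))\ge S/2,\label{eqn:E}\\
\xi_{k+1}&=L_S\xi+\frac2S(\re f+i\tanh\eta\,\im f)
+\bigo\Big(S|\xi|^2+\frac{\eps^2+E}S\Big),\label{eqn:xi}\\
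\eta_{k+1}&=\eta+\frac{2\eps}\theta(a-\sin2\varphi)-S\tanh\eta\,(\Pi\xi)^2
+\bigo\Big(S^2|\xi|^2+\eps^2+\frac ES\Big),\label{eqn:eta}\\
\varphi_{k+1}&=\varphi+\Omega(\eta)+\bigo(S|\xi|+\eps+E).\label{eqn:phi}
\end{align}
\end{lemma}

\begin{proof}
The definition of $q$ says $s^2\cosh^2\eta=\theta^2+2q-(\re w)^2$. With
$|q|,|\re w|\le s|\xi|$, this gives first $s=\bigo(1)$, then $s=\bigo(S)$, and then
$s=S(1+\bigo(S|\xi|))$. Also $\delta=s\,\Pi\xi/(1+s)$. Now \eqref{eqn:E} follows from
\eqref{eqn:sigma}, and lemma \ref{lem:model}(i) applies. In the new variables it reads
\[
\tilde\xi=\frac{-s\bar\xi+(2\delta+\delta^2)e^{-i\omega}-i\sigma\delta^2/\theta}{s+\delta^2}
=L_S\xi+\bigo(S|\xi|^2),
\]
\[
\sinh\tilde\eta=\frac{\sinh\eta}{1+\delta^2/s}
=\sinh\eta\,\big(1-S(\Pi\xi)^2+\bigo(S^2|\xi|^2)\big).
\]
It also gives $\tilde s=S(1+\bigo(S|\xi|))$ and $\tilde w=i\theta\tanh\eta+\bigo(S|\xi|)$.

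Since $t$ and $|\zeta|$ are bounded below, \eqref{eqn:true} and \eqref{eqn:beta} yield
$s_{k+1}=\tilde s+\bigo(E)$ and $w_{k+1}=\tilde w+2f+\bigo(E)$. This proves $s_{k+1}>0$ and
\eqref{eqn:phi}. It also gives
\[
q_{k+1}=\tilde q+2\theta\tanh\eta\,\im f+\bigo(\eps S|\xi|+\eps^2+E).
\]
Dividing by $s_{k+1}$, and using $\eps|\xi|\le S|\xi|^2+\eps^2/S$, we obtain \eqref{eqn:xi}.
In the same way,
\[
\Delta:=\frac{\sinh\eta_{k+1}-\sinh\eta}{\cosh\eta}
=\frac2\theta\im f-S\tanh\eta\,(\Pi\xi)^2+\bigo\Big(S^2|\xi|^2+\eps^2+\frac ES\Big).
\]
For small $\Delta$ we have $\eta_{k+1}-\eta=\Delta+\bigo(\Delta^2)$ uniformly in $\eta$,
which is \eqref{eqn:eta}.
\end{proof}

Near $\eta=0$, equations \eqref{eqn:eta}--\eqref{eqn:phi} describe a pendulum driven by the
constant torque $a$. Released from rest at the angle $\varphi$, it goes over the top when
$a$ exceeds
\[
a_*(\varphi)=\sup_{x>0}\frac1x\int_\varphi^{\varphi+x}\sin2u\,du
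=\sup_{x>0}\ \sin(2\varphi+x)\frac{\sin x}x .
\]
The function $a_*$ is nonnegative and Lipschitz. It vanishes at $\pi/2$, and is less than
$1$ unless $\sin2\varphi=1$. The condition $a_*(\varphi)<a$ thus holds on a nonempty open set
of angles for every $a>0$, and this set approaches full measure as $a\to1$.

\begin{theorem}\label{thm:slow}
Let $0<r<1$ and $a_*(\varphi_*)<a<1$. There are $\eps_0,c_*,C>0$, locally uniform in
$(r,a,\varphi_*)$, for which the following holds. Let $A$ be given by \eqref{eqn:family}
with $0<\eps\le\eps_0$. Let $x_0$ be a multiple of $(1,z)$, where $0<|z|\le c_*$ and
$\arg z=\varphi_*$. Then algorithm \ref{alg:apz} satisfies, for all sufficiently large $k$,
\[
\left|\frac{d_{k+1}}{d_k}-1+\Big(\frac{\eps\sqrt{1-r^2}}a\Big)^{1/3}\right|\le C\eps^{2/3},
\qquad\Big|\beta_k-\frac14\Big|\le C\eps^{2/3}.
\]
\end{theorem}
The proof follows the orbit from the optimal state to the point where the gain and the loss
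in \eqref{eqn:eta} balance. Steps 4 and 5 use the method of averaging \cite{SVM}, which we
carry out directly.

\begin{proof}
\emph{Step 1: approach to the optimal state.} Fix a small $c_1>0$. By lemma
\ref{lem:model}(ii), \eqref{eqn:beta} and continuity, there is $k_0$ such that
$|\xi_{k_0}|+E_{k_0-1}\le c_1$ whenever $\eps$ and $|z|$ are small. Moreover
$\re\zeta_k\ge c$ for $k\le k_0$.

Let $k_1=\lceil\eps^{-1/4}\rceil$. As long as $|\eta_k|\le1$ and $|\xi_k|\le c_0$, the $E_k$
decay geometrically by \eqref{eqn:E}, and \eqref{eqn:contract} and \eqref{eqn:xi} give
\[
|\xi_{k+2}|\le(1-c)|\xi_k|+C(|\xi_k|^2+\eps+E_{k-1}).
\]
For small $c_1$, induction gives $|\xi_k|+E_{k-1}\le C(c_1e^{-c(k-k_0)}+\eps)$. By
\eqref{eqn:true},
\[
\im\zeta_{k+1}=\frac{\beta_k}{|\zeta_k|^2}\im\zeta_k+\bigo(\eps),
\]
and for $k\ge k_0$ the multiplier is $1+\bigo(|\xi_k|+E_{k-1})$. Products of these
multipliers are bounded for $k\le k_1$. So $\im\zeta_k=\bigo(k\eps)$, and $|\eta_k|\le1$
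persists up to $k_1$. At that index,
\[
E_{k_1-1}\le\eps^3,\quad\xi_{k_1}=\bigo(\eps),\quad\eta_{k_1}=\bigo(\eps^{3/4}),\quad
\varphi_{k_1}=\varphi_*+\bigo(\eps^{1/2}).
\]

\emph{Step 2: the orbit stays near the semicircle.} We claim that for $k\ge k_1$, as long as
$S_k\ge\eps^{2/5}$,
\begin{align}\label{eqn:lock}
E_{k-1}\le\eps^3,\qquad\xi_k=\bigo(\eps/S_k^2).
\end{align}
Suppose $E_{k-1}\le\eps^3$ and $|\xi_k|\le C_1\eps/S_k^2$. Since $\eps/S_k^2\le\eps^{1/5}$,
lemma \ref{lem:step} applies to the next two steps when $\eps$ is small, and $E_k$ keeps
decreasing. In each step, the terms after $L_S\xi$ in \eqref{eqn:xi} and the change in $\eta$
are at most $C\eps/S_k$, with $C$ independent of $C_1$. In particular $S_{k+1}$ and
$S_{k+2}$ equal $S_k(1+\bigo(\eps^{1/5}S_k))$. By \eqref{eqn:contract},
\[
|\xi_{k+2}|\le(1-cS_k)\frac{C_1\eps}{S_k^2}+\frac{2C\eps}{S_k}\le\frac{C_1\eps}{S_{k+2}^2},
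\]
provided $C_1\ge4C/c$. Also $|\xi_{k+1}|\le|\xi_k|+C\eps/S_k$, so \eqref{eqn:lock} follows by
induction. In this range \eqref{eqn:eta} and \eqref{eqn:phi} become
\begin{align}\label{eqn:reduced}
\eta_{k+1}=\eta_k+\frac{2\eps}\theta(a-\sin2\varphi_k)+\bigo\Big(\frac{\eps^2}{S_k^3}\Big),
\qquad\varphi_{k+1}=\varphi_k+\Omega(\eta_k)+\bigo\Big(\frac\eps{S_k}\Big).
\end{align}

\emph{Step 3: the pendulum.} Put $X_k=\eta_k/\sqrt\eps$. For bounded $X_k$,
\eqref{eqn:reduced} is Euler's method, with step $\sqrt\eps$ and local error $\bigo(\eps)$,
for
\[
\dot X=\frac2\theta(a-\sin2\varphi),\qquad\dot\varphi=\frac\theta rX .
\]
The data at $k_1$ tend to $(0,\varphi_*)$ as $\eps\to0$. The solution with these data has
$\dot X(0)>0$, and while $\varphi\ge\varphi_*$ it satisfies
\[
\frac{\theta^2}{4r}X^2=\int_{\varphi_*}^\varphi(a-\sin2u)\,du
\ge(a-a_*(\varphi_*))(\varphi-\varphi_*).
\]
Hence $X$ stays positive and tends to infinity. Euler's method converges on bounded time
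intervals. So for any fixed $M$ and small $\eps$, the orbit reaches $\eta_k\ge2M\sqrt\eps$
with $\eta_k=\bigo(M\sqrt\eps)$.

\emph{Step 4: the drift.} Put $\gamma=\eps^{1/3}$, take $M\ge1$, and consider the range
$\eta\ge M\sqrt\eps$, $S\ge M\gamma$. Let $\underline\eta=\min\{\eta,1\}$, so that
$\sin\Omega\ge c\underline\eta$, and define
\[
W(\eta,\varphi)=-\frac{\cos(2\varphi-\Omega(\eta))}{\theta\sin\Omega(\eta)} .
\]
Then $W(\eta,\varphi+\Omega)-W(\eta,\varphi)=(2/\theta)\sin2\varphi$. Both $W$ and
$\partial_\varphi W$ are $\bigo(1/\underline\eta)$, and
$\partial_\eta W=\bigo(1/\underline\eta^2)$. By \eqref{eqn:reduced}, the quantity
$\eta_k+\eps W(\eta_k,\varphi_k)$ changes in one step by
\[
\frac{2a\eps}\theta+\bigo\Big(\frac{\eps^2}{\underline\eta^2}
+\frac{\eps^2}{\underline\eta S}+\frac{\eps^2}{S^3}\Big)
=\frac{2a\eps}\theta+\bigo\Big(\frac\eps{M^2}\Big).
\]
Fix $M=M(r,a)$ so large that this is at least $a\eps/\theta$, that $|\eps W|\le M\sqrt\eps/4$
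in this range, and that
\[
S_*:=(\theta\eps/a)^{1/3}\in(2\gamma/M,\ M\gamma/2).
\]
The orbit then cannot return below $M\sqrt\eps$, and $\eta_k$ grows until $S_k<M\gamma$. At
the first such index, $S_k=M\gamma(1+\bigo(\eps))$.

\emph{Step 5: the balance.} From here on constants may depend on $a$. Consider the range
$\gamma/M\le S\le2M\gamma$, $\eta>0$, which lies within that of step 2. There
\[
\xi_k=\bigo(\gamma),\quad\tanh\eta_k=1-\bigo(\gamma^2),\quad
\varphi_{k+1}=\varphi_k+\omega+\bigo(\gamma^2),\quad S_{k+1}=S_k(1+\bigo(\gamma^3)),
\]
and \eqref{eqn:xi} becomes
\begin{align}\label{eqn:forced}
\xi_{k+1}=L_{S_k}\xi_k+\frac{2\eps}{S_k}\big(ia+e^{-2i\varphi_k}\big)+\bigo(\gamma^3).
\end{align}
Substitution, using $L_S\xi=(1-S)e^{-2i\omega}\xi-S\bar\xi+\bigo(\gamma^2|\xi|)$, shows that
\[
\xi_k^*=\frac{2\eps}{S_k^2}e^{2i(\omega-\varphi_k)}
+\frac{2\eps}{S_k}\left(\frac{ia}{1-e^{-2i\omega}}
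-\frac{e^{2i(\varphi_k-\omega)}}{2i\sin2\omega}\right)
\]
satisfies \eqref{eqn:forced} as well. By \eqref{eqn:contract}, $\xi_k-\xi_k^*=\bigo(\gamma^2)$
once the orbit has spent $\lceil\gamma^{-2}\rceil$ steps in the range, and for as long as it
remains there. During those first steps $S_k$ changes only by a factor $1+\bigo(\gamma)$.

Afterwards $\Pi\xi_k=2\eps S_k^{-2}\cos(2\varphi_k-\omega)+\bigo(\gamma^2)$, and
\eqref{eqn:eta} gives
\[
\eta_{k+1}-\eta_k=\frac{2\eps}\theta(a-\sin2\varphi_k)
-\frac{2\eps^2}{S_k^3}\big(1+\cos(4\varphi_k-2\omega)\big)+\bigo(\gamma^4).
\]
Sum this over $m=\lceil1/\gamma\rceil$ consecutive steps, during which $\eta$ changes by
$\bigo(\gamma^2)$. For $j=2,4$ we have $e^{ij\omega}\ne1$, and telescoping gives
$(e^{ij\omega}-1)\sum e^{ij\varphi_k}=\bigo(1+m\gamma^2)=\bigo(1)$. Therefore
\[
\eta_{k+m}-\eta_k=2\eps m\left(\frac a\theta-\frac\eps{S_k^3}+\bigo(\gamma)\right).
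\]
Recall that $S$ is a decreasing function of $\eta>0$. For a suitable $C$, whenever
$|S_k/S_*-1|>C\gamma$, a block of $m$ steps moves $\log S_k$ toward $\log S_*$ by at least
$c\gamma^3$. Within any block it moves by $\bigo(\gamma^2)$. The orbit thus never leaves the
range, and $S_k=S_*(1+\bigo(\gamma))$ for all large $k$.

By \eqref{eqn:E}, $E_k\to0$ and $\sigma_k=S_*+\bigo(\gamma^2)$, so
$E_k/E_{k-1}=1-S_*+\bigo(\gamma^2)$. Finally $d_k/E_k\to1$ and
$\beta_k-(1-\sigma_k^2)/4\to0$. All choices above can be made locally uniformly in
$(r,a,\varphi_*)$.
\end{proof}

\begin{cor}\label{cor:open}
For every $0<r<1$ and $e>0$ there is a nonempty open set of pairs $(A,x_0)$ with the
following properties. The matrix is within $e$ of $\diag(1,r,r)$, has positive simple
eigenvalues, and has an eigenvector matrix with $\kappa<1+e$. Algorithm \ref{alg:apz}
satisfies $d_{k+1}/d_k>1-e$ for all large $k$.
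\end{cor}

\begin{proof}
In theorem \ref{thm:slow} take $\varphi_*=\pi/2$, $v=0$ and $a$ small, then $|z|=c_*/2$ and
$\eps$ small. Given a nearby matrix, divide it by its dominant eigenvalue and rotate its
dominant eigenvector to the first axis. Then rotate the other two axes so that the symmetric
part of the lower block is diagonal. Since $\eps>0$, the result has the form
\eqref{eqn:family} with nearby parameters. Scaling and orthogonal similarity do not change
the residual ratios.
\end{proof}

\begin{remark}
The stability arguments of \cite{APZ,BMP} rest on the map $\rho\mapsto2\rho/(1+\rho^2)$
being a contraction near $\rho=1$. Theorem \ref{thm:slow} shows that this does not make the
feedback loop stable without symmetry. The theorem is an asymptotic statement. The drift
takes on the order of $\eps^{-1}\log(1/\eps)$ steps, so for very small $\eps$ an ordinary
tolerance is met first. The failure in the next subsection is present from the start.
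\end{remark}

\subsection{Failure to converge}

\begin{prop}\label{prop:cycle}
The matrix
\[
A=\begin{pmatrix}1&0&0\\0&2&-15/8\\0&2&-2\end{pmatrix}
\]
has eigenvalues $1$ and $\pm1/2$. For all $x_0$ in a neighborhood of $(0,1,0)^T$, algorithm
\ref{alg:apz} has $d_k\ge1/20$ for every $k$, and the coefficient of $\phi_1$ in $x_k$ tends
to zero.
\end{prop}

\begin{proof}
Write $y_k=\pi_k(A)x_0$, where $\pi_k$ has the parity of $k$. The lower block $B$ satisfies
$B^2=I/4$, so $\pi_k(B)$ equals $\pi_k(1/2)I$ for even $k$ and $2\pi_k(1/2)B$ for odd $k$.

At $(0,1,0)^T$ we have $\nu=d=2$, and at $(0,1,1)^T/\sqrt2$ we have $\nu=d=1/16$. Suppose
that $x_0,\dots,x_{k+1}$ are, up to sign, alternately close enough to these two vectors.
Then for $2\le j\le k+1$ we have $|\beta_j-1|\le0.01$ if $j$ is even, and
$\beta_j\le10^{-4}$ if $j$ is odd. Now $\pi_j(\lambda)=\lambda^j$ for $j\le2$, and for $j\ge1$
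\[
\pi_{j+2}=(\lambda^2-\beta_j-\beta_{j+1})\pi_j-\beta_j\beta_{j-1}\pi_{j-2},
\]
with the last term absent for $j\le2$. At $\lambda=1/2$ this gives
$|\pi_{j+2}|\ge0.74|\pi_j|-0.0002|\pi_{j-2}|$, and by induction $|\pi_{j+2}|\ge|\pi_j|/4$.
At $\lambda=1$ it gives $|\pi_{j+2}|\le0.011|\pi_j|+0.0002|\pi_{j-2}|$, and by induction
$|\pi_j|\le16\cdot4^{-j}$.

Hence $|\pi_j(1)/\pi_j(1/2)|\le16\cdot2^{-j}$ for $j\le k+2$. If the neighborhood is small
enough, independently of $k$, then $x_{k+2}$ is again as close as required. Both claims
follow by induction.
\end{proof}

%% --------------------------------------------------------------------
\section{A guarded dynamic momentum method}\label{sec:guard}

Section \ref{sec:slow} exposes two weaknesses. A parameter that is too large can produce
residuals that confirm it, and the Rayleigh quotient of a nonsymmetric matrix can exceed
$\lambda_1$. We therefore approach the optimal parameter from below, and do not estimate
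$\lambda_1$ at all. The signal is the unnormalized residual $R_k=R(y_k)=h_1\cdots h_kd_k$,
which tracks the subdominant part of $y_k$ even when $x_k$ is far from $\phi_1$.

Raising a lower estimate when the observed decay falls short of the predicted one is the
principle of the adaptive Chebyshev procedures in \cite{HY}. Here it is combined with the
signal $R_k$ and with a margin $\tau>0$ that absorbs the nonorthogonality of the
eigenvectors.

\begin{algorithm}{Guarded dynamic momentum, with admissible $p$ and margin $\tau$}\label{alg:guard}
\begin{algorithmic}
\State Set $y_0=x_0$, $\ell=e^{-\tau}\nr{Ax_0}$ and $i=0$
\For{$k\ge0$}
\State STOP if $d(y_k)\le\tol$
\State Compute $y_{k+1}$ from \eqref{eqn:high}, omitting the terms with $k+1-j<i$
\State Compute $R_{k+1}$ and set $m=k+1-i$
\If{$R_{k+1}\ge e^{2\tau}(p_0\ell)^mR_i$}
\State Replace $\ell$ by $\ell\,\psi(e^{\tau/m})$ and set $i=k+1$ \Comment{a new epoch begins}
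\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Each step takes one product with $A$, and in practice the vectors are normalized as in
\eqref{eqn:mom}. For $p=p^0$ the method is iteration \eqref{eqn:mom} with $\beta=\ell^2/4$.
One multiplies together the numbers $h_jd_j/(\sqrt\beta\,d_{j-1})$. If the product reaches
$e^{2\tau}$ after $m$ steps, then $\beta$ is multiplied by $\cosh^2(\tau/m)$, the product is
reset, and the next step is taken without momentum.

\subsection{Convergence theory}

Suppose $\lambda_1>0$ and $|\lambda_2|\le r\lambda_1$, with $0<r<1$. For the vectors
$p^\chi$ the sign of $\lambda_1$ is no restriction, since replacing $A$ by $-A$ only changes
the signs of the iterates. Put
\begin{align}\label{eqn:K}
T_*=\max\{1,T(x_0)\},\qquad K=\frac{4\kappa T_*}{r(1-r)} .
\end{align}

\begin{lemma}\label{lem:res}
If $y=\sum_ja_j\phi_j$ is real and $T(y)\le T_*$, then $|a_1|\le\nr y\le K|a_1|$ and
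\[
\frac{2\kappa\lambda_1}KN(y)\le R(y)\le\nr{(A-\lambda_1I)y}\le2\kappa\lambda_1N(y).
\]
Consequently $2\kappa\lambda_1K^{-2}T(y)\le d(y)\le2\kappa\lambda_1T(y)$.
\end{lemma}

\begin{proof}
All bounds except the lower bound on $R(y)$ follow from $\nr y_V\le\nr y\le\kappa\nr y_V$.
Any number $\nu$ is at distance at least $(1-r)\lambda_1/2$ either from $\lambda_1$ or from
all the other eigenvalues. Hence
\[
\nr{Ay-\nu y}_V\ge\frac{(1-r)\lambda_1}2\min\{|a_1|,N(y)\}\ge\frac{(1-r)\lambda_1}{2T_*}N(y).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:guard}
Let assumption \ref{assume} hold and let $p$ be admissible. Suppose $\lambda_1>0$ and
$\lambda_2,\dots,\lambda_n\in r\lambda_1\Gamma$ for some $0<r<1$, and put $g_*=g(1/r)$. At
every step $k\ge1$ of algorithm \ref{alg:guard} for which $(k+3)K\le e^\tau$, we have
$\ell\le r\lambda_1$ and
\begin{align}\label{eqn:main}
T(y_k)\le T(x_0)\min\Big\{r^k,\ \exp\big(-kg_*+32\sqrt{\tau kg_*}\big)\Big\}.
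\end{align}
\end{theorem}
The algorithm does not use $r$, so the theorem holds for every valid choice of it. The
factor $e^{-g_*}$ is the one guaranteed by the static method with $\ell=r\lambda_1$. The
eigenvalue $\lambda_2$ need not be real or separated from $\lambda_3$, and $x_0$ need not
have a component along $\phi_2$.

\begin{proof}
Put $\lambda_*=r\lambda_1$. By lemma \ref{lem:res},
$\lambda_1/K\le\nr{Ax_0}\le\kappa\lambda_1$. The initial parameter therefore lies in
$[e^{-2\tau}\lambda_1,\lambda_*]$.

\emph{The parameter does not overshoot.} Suppose an epoch starts at $i$ with
$\ell\le\lambda_*$ and $T(y_i)\le r^iT(x_0)$. During the epoch,
$y_{i+m}=(p_0\ell)^mU_m(A/\ell)y_i$. By lemma \ref{lem:dom},
\begin{align}\label{eqn:mono}
T(y_{i+m})\le\frac{U_m(\lambda_*/\ell)}{U_m(\lambda_1/\ell)}\,T(y_i)\le r^mT(y_i).
\end{align}
So lemma \ref{lem:res} applies to these iterates. With $N_m=N(U_m(A/\ell)y_i)/N(y_i)$, it gives
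\begin{align}\label{eqn:signal}
\frac{N_m}K\le\frac{R_{i+m}}{(p_0\ell)^mR_i}\le KN_m
\le K(m+1)e^{mg(\lambda_*/\ell)}\le e^{\tau+mg(\lambda_*/\ell)} .
\end{align}
If the epoch ends after $m$ steps, then $\tau/m\le g(\lambda_*/\ell)$. This says that the
new parameter is at most $\lambda_*$. By induction, $\ell\le\lambda_*$ throughout, and
$T(y_k)\le r^kT(x_0)$.

\emph{Progress in one epoch.} Before the epoch ends, \eqref{eqn:signal} gives
$N_m\le Ke^{2\tau}$. For its last step we use the recurrence
$p_0U_m(z)=zU_{m-1}(z)-\sum_{j\ge2}p_jU_{m-j}(z)$, with $p_0\ge1/2$ and
$1\le\lambda_*/\ell\le e^{2\tau}$. It gives
\[
N_m\le2(\lambda_*/\ell+1)Ke^{2\tau}\le4Ke^{4\tau}\le e^{5\tau}.
\]
Put $g=g(\lambda_1/\ell)\ge g_*$, so that $U_m(\lambda_1/\ell)\ge e^{mg}$. Together with
\eqref{eqn:mono}, this shows that an epoch of $m$ steps, finished or not, decreases $\log T$
by at least $\max\{0,mg-5\tau\}$.

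\emph{Summing over epochs.} Fix $0<\eps<1$ and put $g'=(1-\eps)g_*$. Define the deficit of an
epoch as
\[
D=mg'-\max\{0,mg-5\tau\}.
\]
The maximum is at least $(g'/g)(mg-5\tau)$, so $D\le5\tau g'/g$.

Consider a finished epoch with $D>0$, so that $m(g-g')<5\tau$. Let $g_+\ge g_*$ be the next
value of $g$. Lemma \ref{lem:pyth} gives $g_+^2+\tau^2/m^2\le g^2$, and hence
\[
g-g_+\ge\frac{\tau^2}{2gm^2}\ge\frac{(g-g')^2}{50g}.
\]
It follows that
\[
D\le250\,\tau g'\frac{g-g_+}{(g-g')^2}\le250\,\tau g'\left(\frac1{g_+-g'}-\frac1{g-g'}\right).
\]
This bound holds trivially when $D\le0$, and it telescopes. The finished epochs therefore
have total deficit at most $250\tau g'/(g_*-g')=250\tau(1-\eps)/\eps$. An unfinished one adds
at most $5\tau$. Thus
\[
\log\frac{T(x_0)}{T(y_k)}\ge(1-\eps)kg_*-\frac{250\tau}\eps .
\]
For $\eps\ge1$ this follows from \eqref{eqn:mono}. Taking $\eps=\sqrt{250\tau/(kg_*)}$ gives
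\eqref{eqn:main}.
\end{proof}

\begin{cor}\label{cor:tol}
Let $A$, $x_0$, $p$ and $r$ be as in theorem \ref{thm:guard}, and take
$\tau=(\log(1/\tol))^{1/4}$. As $\tol\to0$, algorithm \ref{alg:guard} stops after at most
$(1+o(1))\log(1/\tol)/g_*$ steps, with $\sin\angle(y_k,\phi_1)\le K^2\tol/\lambda_1$. The
$o(1)$ term depends only on $K$, $g_*$ and $\lambda_1$. For a real spectrum with
$\lambda_2\ne0$ and $p=p^0$, one may take $e^{-g_*}=\rho(|\lambda_2/\lambda_1|)$.
\end{cor}

\begin{proof}
Let $L=\log(2\kappa\lambda_1T_*/\tol)$ and $k=\lceil(\sqrt L+32\sqrt\tau)^2/g_*\rceil$. For
small $\tol$ we have $(k+3)K\le e^\tau$. By \eqref{eqn:main} and lemma \ref{lem:res}, the
algorithm stops by step $k$. The same lemma bounds the angle.
\end{proof}

In particular, algorithm \ref{alg:guard} attains the optimal static rate on the matrices of
theorem \ref{thm:slow} and proposition \ref{prop:cycle}.

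%% --------------------------------------------------------------------
\section{General spectra and the inverse iteration}\label{sec:all}

We now assume only assumption \ref{assume} and $\lambda_2\ne0$, and compete with the best
static parameter,
\[
e^{-\gopt}=\min_{0\le\beta<\lambda_1^2/4}\varrho(\beta).
\]
The minimum exists because $\varrho(0)<1$, while
$\varrho(\beta)\ge\sqrt\beta/|\mu(\lambda_1)|\to1$ as $\beta\to\lambda_1^2/4$. As before we
may take $\lambda_1>0$.

For a minimizing $\beta$, let $\mu_*=\max_{j\ge2}|\mu(\lambda_j)|$. The subdominant
eigenvalues lie in the ellipse with semiaxes $\mu_*\pm\beta/\mu_*$. Write these as
$r\lambda_1$ and $\chi_*r\lambda_1$. Since $\mu(\lambda_1)=\mu_*e^{\gopt}$,
\begin{align}\label{eqn:ellipse}
\cosh\gopt+\chi_*\sinh\gopt=1/r .
\end{align}
Define $K$ by \eqref{eqn:K} with this $r$. Theorem \ref{thm:guard} would give the rate
$\gopt$ if $\chi_*$ were known. We search for it on a geometric grid, a device familiar from
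restart schemes in optimization \cite{RdA}.

\begin{algorithm}{Guarded momentum with shape search, with $0<\eps\le1/2$ and $H=\tau/\eps^2$}\label{alg:all}
\begin{algorithmic}
\State Set $x=x_0$, $m=1$ and $\chi=1$
\While{$d(x)>\tol$}
\State Run $m$ steps of algorithm \ref{alg:guard} from $x$, with $p=p^\chi$ and tolerance $0$
\State Let $x^+$ be the normalized last iterate and $\ell$ the last parameter
\If{$d(x^+)\le e^{-H}d(x)$ and $|\nu(x^+)|\ge\ell$}
\State Set $x=x^+$ \Comment{accept the block}
\Else
\State Replace $\chi$ by $\chi/(1+\eps)$ \Comment{reject the block}
\State If now $\chi<1/m$, replace $m$ by $\lceil(1+\eps)m\rceil$ and set $\chi=1$
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

A block that produces the zero vector is rejected. The test on $\nu(x^+)$ prevents a block
with the wrong shape from steering the iteration to another eigenvector.

\begin{lemma}\label{lem:safe}
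Let $e^\tau\ge K$ and $T(x)\le T_*$. If a block is accepted, then $T(x^+)\le1$.
\end{lemma}

\begin{proof}
Write $\nu=\nu(x^+)$, $d=d(x^+)$ and $x^+=\sum_ja_j^+\phi_j$. Since $H\ge4\tau$ and
$d(x)\le\kappa\lambda_1$, we have $d\le\lambda_1K^{-3}$. In particular
$e:=2\kappa d<(1-r)\lambda_1/2$. Moreover
\begin{align}\label{eqn:conc}
\nr{Ax^+-\nu x^+}_V\le d\le\kappa d\nr{x^+}_V .
\end{align}
So the indices with $|\lambda_j-\nu|\le e$ carry at least $3/4$ of $\nr{x^+}_V^2$. If $j=1$
is among them, it is the only one, and $T(x^+)\le1$.

Otherwise $|\nu|\le r\lambda_1+e$, and so $|\nu|+e\le\lambda_1$. The vector $x^+$ is a
multiple of $\pi(A)x$, where the monic polynomial $\pi$ is a product of scaled Chebyshev
polynomials of the second kind. Its zeros $z_i$ are symmetric about $0$ and lie in
$[-\ell,\ell]\subset[-|\nu|,|\nu|]$. For $|\lambda_j-\nu|\le e$ we therefore have
\[
|\pi(\lambda_j)|\le\prod_i(|\nu|+e-z_i)\le\pi(\lambda_1).
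\]
Hence $\frac34\nr{x^+}_V^2\le T_*^2|a_1^+|^2$. With $\lambda_1-\nu\ge(1-r)\lambda_1/2$,
inequality \eqref{eqn:conc} gives $d\ge(1-r)\lambda_1/(4\kappa T_*)\ge\lambda_1/K$, a
contradiction.
\end{proof}

\begin{theorem}\label{thm:all}
There is an absolute constant $C$ for which the following holds. Let assumption
\ref{assume} hold with $\lambda_2\ne0$, let $0<\tol<d_0$, and suppose
$e^\tau\ge CK(1+H/\gopt)$. Then algorithm \ref{alg:all} stops after at most
\[
\frac1{\gopt}\left((1+C\eps)\log\frac{d_0}\tol+\frac{C\tau^2}{\eps^4}\right)
\]
products with $A$, and $\sin\angle(x,\phi_1)\le K^2\tol/|\lambda_1|$.
\end{theorem}
With $L=\log(1/\tol)$, take $\tau=L^{1/4}$ and $\eps=\min\{1/2,L^{-1/10}\}$. The hypotheses
on $\tol$ and $\tau$ then hold for all small $\tol$, and the count is $(1+o(1))L/\gopt$. This
choice uses no information about $A$.

\begin{proof}
By lemma \ref{lem:safe}, $T(x)\le T_*$ throughout. Lemma \ref{lem:res} then gives the bound
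on the angle.

For a given $m$, let $\chi$ be the smallest grid value $(1+\eps)^{-j}$ that is at least
$\max\{\chi_*,1/m\}$. Its ellipse contains that of $\chi_*$, so theorem \ref{thm:guard}
applies with the same $r$. The resulting exponent $g_\chi$ solves
$\cosh g_\chi+\chi\sinh g_\chi=1/r$. Either $\chi\le(1+\eps)\chi_*$ or $\chi\le2/m$. In the
first case, \eqref{eqn:ellipse} and the convexity of $\sinh$ on $[0,\infty)$ give
$g_\chi\ge\gopt/(1+\eps)$. In the second, $\cosh\gopt\le1/r\le\cosh(g_\chi+\chi)$. In both
cases
\[
G:=mg_\chi\ge\frac{m\gopt}{1+\eps}-2 .
\]

Let $\bar m$ be the first value in the sequence of block lengths for which the right side is
at least $(1+34\eps)^2H$. Since $\gopt\le\log(2/r)\le\tau=\eps^2H$, we have
$\bar m\le(1+\bigo(\eps))H/\gopt$, with an absolute implied constant. The hypothesis gives
$(\bar m+3)K\le e^\tau$.

For $m=\bar m$ and the above $\chi$, we have $\sqrt G\ge\sqrt H+34\sqrt\tau$. Theorem
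\ref{thm:guard} gives $\ell\le r\lambda_1$ and $T(x^+)\le e^{-H-2\tau}T(x)$. By lemma
\ref{lem:res},
\[
d(x^+)\le K^2e^{-H-2\tau}d(x)\le e^{-H}d(x),\qquad
|\nu(x^+)-\lambda_1|\le2\kappa\lambda_1T(x^+)\le(1-r)\lambda_1 .
\]
Every such block is accepted, so the search never moves past this pair $(\bar m,\chi)$.

At most $1+H^{-1}\log(d_0/\tol)$ blocks are accepted, each of length at most $\bar m$. For
each length, $\bigo(\eps^{-1}\log(2\bar m))=\bigo(\tau/\eps)$ blocks are rejected. The distinct
lengths sum to $\bigo(\bar m/\eps)$. The total cost is therefore at most
$(\bar m/H)\log(d_0/\tol)+\bigo(\bar m\tau/\eps^2)$, which is the stated bound.
\end{proof}

\begin{remark}
For a real shift $\sigma$ outside the spectrum, replace each product with $A$ by a solve with
$A-\sigma I$, as in \cite[section 5]{APZ}. If a single simple eigenvalue is closest to
$\sigma$ and $x_0$ has a component along its eigenvector, then theorem \ref{thm:all} applies
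to $(A-\sigma I)^{-1}$, with the same $\kappa$ and one factorization. The negative results
carry over too, by taking $A=\sigma I+M^{-1}$ with $M$ a matrix from section \ref{sec:slow}.
\end{remark}

%% --------------------------------------------------------------------
\section{Conclusion}

We have shown that the residual-ratio rule of \cite{APZ} does not extend from symmetric
matrices to matrices with real spectrum. At a double subdominant eigenvalue it has a curve of
self-confirming parameters. A nonsymmetric perturbation of size $\eps$ can drive it along
this curve until its convergence factor is within order $\eps^{1/3}$ of one. Residual norms
nevertheless suffice to tune momentum. Read with a logarithmic safety margin, they give the
rate of the best fixed nonnegative parameter, to leading order in the tolerance, for every
real diagonalizable matrix with $|\lambda_1|>|\lambda_2|>0$ and every initial vector with a
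dominant component.

These results have limits. The benchmark is static momentum, and Krylov projection methods
can be faster. The constants are not optimized, so the bounds are close to the static count
only at very small tolerances. We report no experiments and do not treat rounding errors.
For the higher-order recurrences, theorem \ref{thm:guard} concerns our rule; whether the
particular dynamic rules of \cite{CMP1,CMP2} converge is not decided here.

\begin{thebibliography}{99}

\bibitem{APZ} C.~Austin, S.~Pollock, and Y.~Zhu. Dynamically accelerating the power iteration
with momentum. {\em Numer. Linear Algebra Appl.}, 31(6):e2584, 2024. arXiv:2403.09618.

\bibitem{BMP} A.~Barletta, N.~Marshall, and S.~Pollock. Momentum accelerated power iterations
and the restarted Lanczos method. arXiv:2511.05364, 2025.

\bibitem{CMP1} P.~Cowal, N.~F. Marshall, and S.~Pollock. Faber polynomials in a deltoid region
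and power iteration momentum methods. arXiv:2507.01885, 2025.

\bibitem{CMP2} P.~Cowal, N.~F. Marshall, and S.~Pollock. Random walks, Faber polynomials and
accelerated power methods. arXiv:2510.24608, 2025.

\bibitem{DeSa} C.~De~Sa, B.~He, I.~Mitliagkas, C.~R\'e, and P.~Xu. Accelerated stochastic power
iteration. arXiv:1707.02670, 2017.

\bibitem{DN} J.~Dombrowski and P.~Nevai. Orthogonal polynomials, measures and recurrence
relations. {\em SIAM J. Math. Anal.}, 17:752--759, 1986.

\bibitem{Feller} W.~Feller. {\em An Introduction to Probability Theory and Its Applications},
volume II. Wiley, second edition, 1971.

\bibitem{HY} L.~A. Hageman and D.~M. Young. {\em Applied Iterative Methods}. Academic Press, 1981.

\bibitem{HPXZ} X.~Hu, S.~Pollock, Z.~Xue, and Y.~Zhu. An adaptive framework for first-order
gradient methods. arXiv:2602.13620, 2026.

\bibitem{Man} T.~A. Manteuffel. Adaptive procedure for estimating parameters for the
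nonsymmetric Tchebychev iteration. {\em Numer. Math.}, 31:183--208, 1978.

\bibitem{NV} W.~Niethammer and R.~S. Varga. The analysis of $k$-step iterative methods for
linear systems from summability theory. {\em Numer. Math.}, 41:177--206, 1983.

\bibitem{Polyak} B.~T. Polyak. Some methods of speeding up the convergence of iteration methods.
{\em USSR Comput. Math. Math. Phys.}, 4(5):1--17, 1964.

\bibitem{Rabbani} T.~Rabbani, A.~Jain, A.~Rajkumar, and F.~Huang. Practical and fast
momentum-based power methods. arXiv:2108.09264, 2021.

\bibitem{RdA} V.~Roulet and A.~d'Aspremont. Sharpness, restart, and acceleration.
{\em SIAM J. Optim.}, 30:262--289, 2020.

\bibitem{Saad} Y.~Saad. Chebyshev acceleration techniques for solving nonsymmetric eigenvalue
problems. {\em Math. Comp.}, 42:567--588, 1984.

\bibitem{SVM} J.~A. Sanders, F.~Verhulst, and J.~Murdock. {\em Averaging Methods in Nonlinear
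Dynamical Systems}. Springer, second edition, 2007.

\end{thebibliography}

\end{document}
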